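# System Identification with Hidden Nodes Below a Uniform Noise Floor: The Rate $n/T+\sqrt{k/T}$ up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every state of a stable linear system is measured, bounded noise with sharp edges improves the optimal identification rate from $1/\sqrt T$ to $1/T$. We ask what survives when some states are never measured. We study uniformly stable networks with $n$ measured and $k$ hidden nodes, driven by independent uniform noise of known amplitude. We assume that, at each measured node, the hidden input has less power than the noise by a fixed margin. The goal is to estimate the direct couplings among the measured nodes from one trajectory of length $T\gtrsim n$. For $2\le k\le n$, we prove that the minimax root-mean-square row error is of order $n/T+\sqrt{k/T}$, up to a factor $\sqrt{\ln(T/n)}$ in the first term. Thus only the hidden dimensions pay the square-root rate. The estimator runs in polynomial time and needs no sparsity, no model of the hidden dynamics, and no knowledge of $k$. The power condition is sharp, since identifiability can fail at equality. Under Gaussian noise it can fail for arbitrarily weak hidden inputs. The upper bound extends to other known sharp-edged densities when the signals are bounded, with a smaller power threshold.

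## I. Introduction

The accuracy with which a linear system can be learned depends on the shape of its noise. For a fully measured stable system with Gaussian noise, ordinary least squares (OLS) attains the optimal rate $1/\sqrt T$ [1], [2]. For bounded noise with sharp edges, set membership estimation attains $1/T$ up to logarithms [3]. Zeng, Yu, and Ozay [4] gave a corresponding $1/T$ lower bound and showed that OLS stays at $1/\sqrt T$. Later work treats convex noise sets [5], bilinear systems [6], and analytic nonlinear systems [7].

These results assume that the whole state is measured, and partial observation is named as an open direction in [6]. In a network with unmeasured nodes, the measured state $y_t\in\mathbb R^n$ obeys

$$
y_{t+1}=Ay_t+d_t+w_t, \tag{1}
$$

where $w_t$ is the noise and $d_t$ is the input received from the hidden nodes. This input creates two difficulties. It pushes the residuals outside the noise bound, which invalidates the set membership constraints. It is also correlated with $y_t$, which biases OLS.

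Existing methods for hidden states need additional structure or give no rate. Oymak and Ozay [8] estimate input–output parameters at rate $1/\sqrt T$ using an external excitation. Jalali and Sanghavi [9] recover the graph of $A$ under sparsity and incoherence conditions. Geiger et al. [10] show that non-Gaussian noise makes $A$ identifiable for generic parameters when there are at most $n$ hidden nodes, without a finite-sample guarantee.

We show that uniform noise of known amplitude resolves both difficulties, provided that the hidden input at each measured node is weaker than the noise by a fixed margin. For uniformly stable networks with $2\le k\le n$ hidden nodes, the number of samples needed for a small root-mean-square row error $\epsilon$ is of order

$$
\frac n\epsilon+\frac k{\epsilon^2},
$$

up to a factor $\sqrt{\ln(1/\epsilon)}$ in the first term (Theorems 1 and 2, Corollary 1). For comparison, OLS needs order $n/\epsilon^2$ samples even when nothing is hidden. We also show that the power condition cannot be relaxed and that the task is impossible under Gaussian noise (Theorem 3). Table I places these results next to the fully measured case. To our knowledge, they are the first minimax rates for bounded noise with hidden nodes that are sharp in both dimensions, up to the stated logarithm.

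**Table I. Worst-case estimation error.** The first row shows only the dependence on $T$. The second assumes the power condition and $2\le k\le n$. Logarithms are omitted.

| | Minimax, Gaussian noise | Minimax, uniform noise | OLS, uniform noise |
|---|---|---|---|
| No hidden nodes | $1/\sqrt T$ [1], [2] | $1/T$ [3], [4] | $1/\sqrt T$ [4] |
| $k$ hidden nodes | not identifiable (Thm. 3) | $n/T+\sqrt{k/T}$ (Cor. 1) | inconsistent (Thm. 3) |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The $i$th entry of $y_t$ is $y_{t,i}$, and $\mathbf 1_i$ is the $i$th basis vector. The error of an estimate $\hat A$ is

$$
\operatorname{err}(\hat A):=\|\hat A-A\|_F/\sqrt n .
$$

The positive constants $c,C$ may change between lines and never depend on $n$, $k$, or $T$.

## II. Preliminaries

The data are $y_0,\dots,y_{T+1}$. We call $s_t:=Ay_t+d_t$ the *signal*, and we scale the noise bound to one.

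**Assumption 1 (Bounded Noise).** The entries of $w_t$ are i.i.d. with a known zero-mean density $f$ on $[-1,1]$ and variance $\sigma_w^2$. One of the following holds.

- (a) $f$ is uniform.
- (b) $f$ has bounded variation and positive one-sided limits at $\pm1$, and $\|s_t\|_\infty\le R$ almost surely for all $t$, with $R$ known.

Case (b) includes truncated Gaussian noise. Each case has a *power threshold* $\tau^2$. In case (a), $\tau^2=\sigma_w^2=1/3$. In case (b), $\tau^2\in(0,\sigma_w^2]$ depends only on $f$ and $R$ and is given in Appendix A.

**Assumption 2 (Delay).** The noise $w_t$ is independent of $\mathcal F_t:=\sigma(y_0,\dots,y_t,d_0,\dots,d_{t+1})$.

This says that a path from a measured node through the hidden part takes at least two steps. The hidden part may otherwise be nonlinear, time-varying, and in feedback with the measured nodes.

**Assumption 3 (Second Moments).** For some $K\ge1$ and all $t$, we have $\|A\|\le K$, $\mathbb E\|y_t\|^2\le K^2n$, and $\mathbb E[d_td_t^\top]\preceq K^2I$.

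For a margin $\gamma\in(0,1)$, let $\mathcal E$ be the event that

$$
\frac1T\sum_{t=0}^{T-1}s_ts_t^\top\preceq K^2I,\qquad
\max_{t<T}\|y_t\|^2\le K^2(n+\ln T),\qquad
\max_i\frac1T\sum_{t=0}^{T-1}d_{t,i}^2\le(1-\gamma)\tau^2 . \tag{2}
$$

The first two conditions express stability. The third is the power condition.

Let $\Sigma:=\frac1T\sum_{t=1}^T\mathbb E[d_td_t^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The *effective number of hidden inputs* is

$$
k_*:=\min_{0\le j\le n}\Big\{j+\Big(n\sum_{l>j}\lambda_l\Big)^{1/2}\Big\}\le\operatorname{rank}\Sigma . \tag{3}
$$

Our minimax statements concern the following class.

**Definition 1 (Networks with Hidden Nodes).** The class $\mathcal N(n,k,L,\gamma)$ consists of the stationary systems

$$
\begin{bmatrix}y_{t+1}\\h_{t+1}\end{bmatrix}
=F\begin{bmatrix}y_t\\h_t\end{bmatrix}+\begin{bmatrix}w_t\\w_t^h\end{bmatrix},
\qquad F=\begin{bmatrix}A&B\\F_{21}&F_{22}\end{bmatrix},\qquad h_t\in\mathbb R^k, \tag{4}
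$$

whose noise entries are i.i.d. uniform on $[-1,1]$, with $\sum_{j\ge0}\|F^j\|\le L$ and $\mathbb E(Bh_t)_i^2\le(1-\gamma)/3$ for every $i$.

Here $d_t=Bh_t$. All four blocks of $F$ are unknown, and $h_t$ is never measured.

## III. Main Results

### A. Minimax Lower Bound

We first bound what any estimator can achieve.

**Theorem 1 (Minimax Lower Bound).** Let $n\ge2$, $0\le k\le n$, $T\ge8n$, $L\ge2$, and $\gamma\le1/2$. For every estimator $\hat A$, there is a network in $\mathcal N(n,k,L,\gamma)$ on which, with probability at least $1/2$,

$$
\operatorname{err}(\hat A)\ge c\left(\frac nT+\sqrt{\frac{\lfloor k/2\rfloor}{T}}\right),
$$

where $c$ is a universal constant.

The proof is in Appendix B. It also shows that two hidden nodes already force a spectral-norm error of order $\sqrt{n/T}$, because they can spoil a single row. This is why we average the error over rows.

A hidden node can also touch every row at once, and so blur the noise boundary everywhere. Does it then slow down all $n$ rows to the least squares rate? The next result shows that it does not.

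### B. A Nearly Matching Upper Bound

**Theorem 2 (Upper Bound).** Let Assumptions 1–3 hold, and let $\hat A$ be the estimator of Section IV. There are constants $c,C$, depending only on $K$ and $\gamma$ (and on $f,R$ in case (b)), with the following property. For $T\ge Cn$ and $\delta\in(0,1)$,

$$
\operatorname{err}(\hat A)\le\frac C{\sqrt\delta}\left(\frac{n\sqrt{\ln(T/n)}}T+\sqrt{\frac{k_*}T}\right)
$$

with probability at least $1-\delta-\mathbb P(\mathcal E^c)-\exp(-cT)$.

The proof is in Appendix C. It requires neither stationarity nor mixing, and the estimator does not use $K$, $\gamma$, or $k_*$. Exact low rank is not needed either. For instance, $\Sigma\preceq\sigma^2I$ gives $k_*\le\sigma n$.

**Corollary 1 (Minimax Rate).** Fix $L\ge2$ and $\gamma\in(0,1/2]$. Let $\epsilon^*$ be the infimum of those $\epsilon$ for which some estimator has $\operatorname{err}(\hat A)\le\epsilon$ with probability at least $3/4$ on every network in $\mathcal N(n,k,L,\gamma)$. Let $n\ge2$, $k\ne1$, and $\bar k=\min(k,n)$. For $T\ge Cn$,

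$$
c\left(\frac nT+\sqrt{\frac{\bar k}T}\right)\le\epsilon^*\le C\left(\frac{n\sqrt{\ln(T/n)}}T+\sqrt{\frac{\bar k}T}\right),
$$

where $c,C$ depend only on $L$ and $\gamma$. The upper bound also holds for $k=1$.

The proof is in Appendix D. Once $\bar kT\ge n^2\ln(T/n)$, the minimax error is of exact order $\sqrt{\bar k/T}$. For $k\le n$, this is independent of the number of measured nodes.

### C. Limits of Identifiability and Failure of OLS

The last result shows that the power condition and the noise shape both matter.

**Theorem 3 (Impossibility).** For each $\beta\in(0,1]$, there are two stable networks of the form (4) with $n=k=2$, different matrices $A$, and $\max_i\mathbb E d_{t,i}^2=\beta^2\sigma_w^2$, such that the following hold.

1. For uniform noise and $\beta=1$, their measured trajectories have the same law.
2. For Gaussian noise and every $\beta$, their measured trajectories have the same law.
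3. For either noise and every $\beta$, OLS is inconsistent on the first network.

The proof is in Appendix E. By part 1, the threshold $\tau^2=\sigma_w^2$ for uniform noise cannot be raised.

## IV. The Estimator

The estimator uses a prediction $p$ of a scalar signal $s$ to extract two quantities from a measurement $y=s+w$.

**Lemma 1 (Rounding and Instrument Maps).** Under Assumption 1, there are known maps $Q,g$ and constants $c_1,c_2>0$ such that, for all $p\in\mathbb R$ and all $s$ (with $|s|\le R$ in case (b)),

$$
\mathbb E\,Q(y,p)=s,\qquad \operatorname{Var}Q(y,p)\le c_1\min(|s-p|,1),\qquad |Q(y,p)-s|\le c_1, \tag{5}
$$

$$
\mathbb E\,g(y,p)=0,\qquad \mathbb E[w\,g(y,p)]\ge c_2\big(\tau^2-(s-p)^2\big),\qquad |g(y,p)|\le1. \tag{6}
$$

For uniform noise, let $\langle u\rangle\in[-1,1)$ denote $u$ modulo $2$. The maps are

$$
Q(y,p)=y-\langle y-p\rangle,\qquad g(y,p)=-\langle y-p-1\rangle .
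$$

The map $Q$ rounds $y$ to the grid $p+2\mathbb Z$. It is unbiased for every prediction, and nearly noiseless for a good one. The map $g$ has mean zero whatever the signal, yet it is correlated with the noise. It therefore provides an instrumental variable [11] without any external excitation. The fact behind both maps, that $\langle w+u\rangle$ is uniform for every $u$, comes from the theory of dithered quantization [12].

**Instruments.** Set $\mu=1/\sqrt{nT}$ and $\bar A_0=0$. For $t=0,\dots,T-1$, compute

$$
\bar p_t=\bar A_ty_t,\qquad z_{t,i}=g(y_{t+1,i},\bar p_{t,i}),\qquad \bar A_{t+1}=\bar A_t+\mu(y_{t+1}-\bar p_t)y_t^\top .
$$

**Rounding pass.** Set $\kappa=(n/T)\ln(T/n)$. Given an ordering of the nodes, process them one at a time. For node $i$, let $J_i$ be the set of earlier nodes and use the features

$$
\phi_t=\big(y_t,\ (\tilde s_{t,j})_{j\in J_i}\big).
$$

Start from $\theta_1=0$ and $V_0=nI$. For $t=1,\dots,T$, compute

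$$
\begin{aligned}
&p_t=\theta_t^\top\phi_t, && \tilde s_{t,i}=Q(y_{t+1,i},p_t),\\
&q_t=(\phi_t^\top V_{t-1}^{-1}\phi_t)^{1/2}, && \alpha_t=1/\max(\kappa,q_t,q_t^2),\\
&V_t=V_{t-1}+\alpha_t\phi_t\phi_t^\top, && \theta_{t+1}=\theta_t+\alpha_tV_t^{-1}\phi_t(\tilde s_{t,i}-p_t).
\end{aligned} \tag{7}
$$

**Final regression.** Run one pass in a uniformly random order and another in the reverse order. For each node, keep the values $\tilde s_{t,i}$ from the first pass in which its position exceeds $n/2$. Return

$$
\hat A=\Big(\sum_{t=1}^T\tilde s_tz_{t-1}^\top\Big)\Big(\sum_{t=1}^Ty_tz_{t-1}^\top\Big)^{-1}, \tag{8}
$$

or $0$ if the inverse does not exist. The cost is $O(n^3T)$ arithmetic operations and $O(nT)$ evaluations of $Q$ and $g$.

The following heuristic explains the rate. Suppose that $j$ nodes have been rounded with variance $\nu$. They locate $k$ hidden inputs well enough to predict the next node with error about $\sqrt{\nu k/j}$. By (5), this error is also the variance of the next rounded value. The fixed point is $\nu\approx k/j$, so rounding shrinks the noise variance by a factor of about $k/n$.

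Several ingredients have precedents. Rangan and Goyal [13] obtained $1/T$ rates recursively for uniform noise without hidden inputs. Weights like $\alpha_t$ are used in linear bandits [14]. The square-root recursion resembles the Lewis weight iteration [15], and we analyze it with the leave-one-out argument of [16].

## V. Conclusion

The advantage of sharply bounded noise persists when a few nodes are hidden and their inputs stay below the noise floor. The noise boundary then also removes a confounding bias that cannot be removed under Gaussian noise. Three gaps remain in our bounds: the factor $\sqrt{\ln(T/n)}$, the square-root term of the lower bound for $k=1$, and the dependence on $\delta$. Our estimator also needs the exact noise density. We do not know whether the same rate is attainable when only the noise bound is known.

## References

[1] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," COLT, 2018.

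[2] Y. Jedra and A. Proutiere, "Sample complexity lower bounds for linear system identification," IEEE CDC, 2019.

[3] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," ICML, 2024.

[4] X. Zeng, J. Yu, and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," IEEE Control Systems Letters, 2025.

[5] H. Xu and Y. Li, "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," ACC, 2025.

[6] H. Yi, C. Lu, and J. Yu, "Achieving $\widetilde O(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises," arXiv:2603.20819, 2026.

[7] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[8] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," ACC, 2019.

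[9] A. Jalali and S. Sanghavi, "Learning the dependence graph of time series with latent factors," ICML, 2012.

[10] P. Geiger, K. Zhang, B. Schölkopf, M. Gong, and D. Janzing, "Causal inference by identification of vector autoregressive processes with hidden components," ICML, 2015.

[11] T. Söderström and P. Stoica, *Instrumental Variable Methods for System Identification*. Springer, 1983.

[12] R. M. Gray and T. G. Stockham, "Dithered quantizers," IEEE Trans. Information Theory, 1993.

[13] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," IEEE Trans. Information Theory, 2001.

[14] J. He, D. Zhou, T. Zhang, and Q. Gu, "Nearly optimal algorithms for linear contextual bandits with adversarial corruptions," NeurIPS, 2022.

[15] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," STOC, 2015.

[16] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," ITCS, 2015.

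[17] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Fisher information and the central limit theorem," arXiv:1204.6650, 2012.

[18] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," IEEE Trans. Neural Networks, 1996.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

### A. Proof of Lemma 1

Write $e=s-p$.

**Case (a).** The variable $\langle w+u\rangle$ is uniform on $[-1,1)$ for every $u$. This gives both expectations. The variable $Q$ takes at most two adjacent values of $p+2\mathbb Z$ and has mean $s$. Its variance is therefore $r(2-r)$, where $r=\operatorname{dist}(s,p+2\mathbb Z)\le\min(|e|,1)$. Thus (5) holds with $c_1=2$.

The function $G(u)=-\langle u-1\rangle^2/2$ is Lipschitz and $2$-periodic, and $g(y,p)=G'(w+e)$ almost surely. Integration by parts gives

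$$
\mathbb E[wg]=\frac{G(e+1)+G(e-1)}2-\frac12\int_{-1}^1G(u+e)\,du=\frac12\Big(\frac13-\langle e\rangle^2\Big).
$$

Since $|\langle e\rangle|\le|e|$, (6) holds with $c_2=1/2$.

**Case (b).** We construct a bounded function $\psi$ on $[-2R-1,2R+1]$ that vanishes on $[-1,1]$ and satisfies

$$
\mathbb E\,\psi(w+u)=u\qquad(|u|\le2R). \tag{9}
$$

Extend $f$ by zero. For almost every $r>0$ we can write $f(1-r)=a_0+\varrho((0,r])$, where $a_0=f(1-)>0$ and $\varrho$ is a finite signed measure on $(0,\infty)$. Consider the Volterra equation

$$
a_0\psi_+(v)+\int_{(0,v]}\psi_+(v-r)\,\varrho(dr)=1\qquad(0\le v\le2R).
$$

Choose $\lambda$ so large that $\int\exp(-\lambda r)|\varrho|(dr)<a_0$. The contraction principle in the norm $\sup_v\exp(-\lambda v)|\psi_+(v)|$ then gives a bounded measurable solution. Integrating the equation over $[0,u]$ gives $\int_0^u\psi_+(u-r)f(1-r)\,dr=u$. Setting $\psi(1+v)=\psi_+(v)$ for $v>0$ proves (9) for $u\ge0$. The same construction at the left endpoint handles $u<0$.

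Let $p'$ be the projection of $p$ onto $[-R,R]$, so that $|s-p'|\le\min(|e|,2R)$. Define

$$
Q(y,p)=p'+\psi(y-p'),\qquad g(y,p)=\frac{y-Q(y,p)}M,\qquad M=2R+1+\|\psi\|_\infty .
$$

The expectations follow from (9), and the pointwise bounds follow from the definitions. The variable $\psi(y-p')$ is nonzero with probability at most $\min(\|f\|_\infty|e|,1)$, which gives the variance bound. Finally, with $M_1=\max(1,\|\psi\|_\infty\|f\|_\infty)$,

$$
M\,\mathbb E[wg]=\sigma_w^2-\mathbb E[w\psi(y-p')]\ge\sigma_w^2-M_1|e|\ge\frac{M_1^2}{2\sigma_w^2}\Big(\frac{\sigma_w^4}{M_1^2}-e^2\Big).
$$

Hence (6) holds with $\tau=\sigma_w^2/M_1$. $\square$

### B. Proof of Theorem 1

Let $m=\lfloor n/2\rfloor$. Take $m$ measured *source* nodes that carry only their own noise, and denote their state by $u_t\in[-1,1]^m$. They drive $r\le m$ other measured nodes, the *targets*, through a matrix $\Theta\in\mathbb R^{r\times m}$. All remaining nodes also carry only their own noise. We use two constructions.

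- **(I)** Take $r=m$ and $B=0$. Set $a=\sqrt m/(4T)$.
- **(II)** If $k\ge2$, take $r=\lfloor k/2\rfloor$. Each target receives input from its own pair of hidden nodes, each with coefficient $1/4$. Set $a=1/\sqrt{18T}$.

In both cases $F^2=0$, $\|B\|\le1/2$, and the hidden power at each node is at most $1/24$. The network is therefore in the class whenever $\|\Theta\|\le1/2$.

Draw the $N=rm$ entries of $\Theta$ independently from the Gaussian law with mean zero and variance $a^2$. We have $\mathbb E\|\Theta\|\le2a\sqrt m$ [19]. Since $T\ge16m$, Markov's inequality gives $\mathbb P(\|\Theta\|>1/2)\le1/4$.

**Step 1: Information.** Reveal $u_{-1}$ to the estimator. The informative data are then the $T+2\le3T$ pairs $(u_t,\Theta u_t+\zeta_t)$, where the entries of $\zeta_t$ are i.i.d. copies of a variable $\zeta$. Given the sources, each entry of $\Theta u_t$ is Gaussian with standard deviation at most $a\sqrt m$. Let $H$ denote differential entropy and let $Z$ be an independent standard Gaussian. By subadditivity, the mutual information between $\Theta$ and the data satisfies

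$$
\mathcal I\le3Tr\sup_{0<v\le a\sqrt m}\big[H(\zeta+vZ)-H(\zeta)\big].
$$

In (I), $\zeta$ is uniform and $H(\zeta)=\ln2$. Bound $H(\zeta+vZ)$ by the cross-entropy against the density $\exp(-(|x|-1)_+/v)/(2+2v)$. Since $\mathbb E(|\zeta+b|-1)_+\le b^2/4$ for every $b$, the bracket is at most $\ln(1+v)+v/4\le5v/4$. Hence $\mathcal I\le N$.

In (II), $\zeta$ is a sum of three independent uniform variables on intervals of lengths $2$, $1/2$, and $1/2$. By [17, Lemma 4.2], such a sum with lengths $l_1,l_2,l_3$ has Fisher information at most $2\sum_{i<j}(l_il_j)^{-1}$, which here equals $12$. Convolution does not increase Fisher information, so de Bruijn's identity bounds the bracket by $6v^2$. Again $\mathcal I\le N$.

**Step 2: Fano's inequality.** Let $\hat\Theta$ be the corresponding block of $\hat A$, and let

$$
\mathcal S=\{\|\hat\Theta-\Theta\|_F^2\le\exp(-17)\,a^2N\}.
$$

If $\hat\Theta$ were independent of $\Theta$, Anderson's inequality and the chi-square Chernoff bound would give $\mathbb P(\mathcal S)\le\exp(-8N)$. Data processing therefore gives $\mathbb P(\mathcal S)\le(\mathcal I+\ln2)/(8N)\le1/4$ under the true joint law.

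So with probability at least $1/2$, the network is in the class and $\mathcal S$ fails. Hence some network in the class has $\operatorname{err}(\hat A)^2\ge ca^2N/n$ with probability at least $1/2$. This quantity is of order $n^2/T^2$ in (I) and $\lfloor k/2\rfloor/T$ in (II). Choosing the construction with the larger value proves the theorem. $\square$

### C. Proof of Theorem 2

We show that the denominator in (8) is well conditioned, and then that the rounded signals have small variance. We may assume $T\ge3n$, so that $n/T\le\kappa\le1$.

**Step 1: Strength of the instruments.** Let $S=\frac1T\sum_{t=0}^{T-1}y_{t+1}z_t^\top$.

**Lemma 2.** For $T\ge Cn$, the probability that $\mathcal E$ holds and $\sigma_{\min}(S)<c_2\gamma\tau^2/4$ is at most $\exp(-cT)$.

*Proof.* Sums run over $0\le t<T$. Fix a small constant $\varepsilon>0$. Suppose that $a_t$ is $\mathcal F_t$-measurable, and that $\zeta_t$ is $\mathcal F_{t+1}$-measurable with $\mathbb E[\exp(\lambda\zeta_t)\mid\mathcal F_t]\le\exp(\lambda^2/2)$ for all $\lambda$. The exponential supermartingales with $\lambda=\pm2\varepsilon$ give

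$$
\Big|\sum a_t\zeta_t\Big|\le\varepsilon\Big(\sum a_t^2+T\Big) \tag{10}
$$

except with probability $2\exp(-2\varepsilon^2T)$.

Fix a row $i$, drop it from the notation, and put $e_t=s_t-\bar p_t$. We use the potential argument of [18]. Let $\Delta_t$ be row $i$ of $A-\bar A_t$. Then

$$
\begin{aligned}
\frac{\|\Delta_{t+1}\|^2-\|\Delta_t\|^2}{\mu}
&=-2(e_t-d_t)(e_t+w_t)+\mu\|y_t\|^2(e_t+w_t)^2\\
&\le(d_t+w_t)^2-(1-\mu\|y_t\|^2)(e_t+w_t)^2 .
\end{aligned}
$$

On $\mathcal E$, and for $T\ge Cn$, we have $\mu\|y_t\|^2\le\varepsilon$ and $\|\Delta_0\|^2/\mu\le\varepsilon T$. Summing gives

$$
(1-\varepsilon)\sum(e_t+w_t)^2\le\sum(d_t+w_t)^2+\varepsilon T .
$$

Apply (10) to both cross terms and use $w_t^2\le1$ to obtain

$$
(1-3\varepsilon)\sum e_t^2\le(1+2\varepsilon)\sum d_t^2+6\varepsilon T .
$$

For small $\varepsilon$, the power condition now yields $\sum e_t^2\le(1-\gamma/2)\tau^2T$.

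We return to vector notation. Given $\mathcal F_t$, the pairs $(w_{t,i},z_{t,i})$ are independent across $i$, centered, and bounded by one. Hence $\Lambda_t=\mathbb E[w_tz_t^\top\mid\mathcal F_t]$ is diagonal. By (6) and the preceding bound for every row,

$$
\Lambda:=\frac1T\sum\Lambda_t\succeq\frac{c_2\gamma\tau^2}2I .
$$

For fixed unit vectors $u,v$,

$$
T\,u^\top(S-\Lambda)v=\sum(u^\top s_t)(v^\top z_t)+\sum\big[(u^\top w_t)(v^\top z_t)-u^\top\Lambda_tv\big].
$$

By Hoeffding's lemma, $u^\top w_t$ and $v^\top z_t$ satisfy the condition imposed on $\zeta_t$ above. So (10) bounds the first sum in absolute value by $\varepsilon(K^2+1)T$ on $\mathcal E$. The terms of the second sum are conditionally centered and sub-exponential with a universal constant. By Bernstein's inequality, that sum is at most $\varepsilon T$ in absolute value, except with probability $2\exp(-c\varepsilon^2T)$.

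Taking $u,v$ in a $1/4$-net of size at most $9^n$ gives $\|S-\Lambda\|\le2\varepsilon(K^2+2)$. This is at most $c_2\gamma\tau^2/4$ for small $\varepsilon$. The exceptional probabilities total at most $(4n+4\cdot81^n)\exp(-c\varepsilon^2T)$, which proves the lemma for $T\ge Cn$. $\square$

**Step 2: Rounding one node.** Fix the order of a pass, and define

$$
\xi_{t,i}=\tilde s_{t,i}-s_{t,i},\qquad \nu_i=\kappa+\frac1T\sum_{t=1}^T\mathbb E\,\xi_{t,i}^2 .
$$

Let $\mathcal G_{t,i}$ be generated by $\mathcal F_t$ and $(w_{t,j})_{j\in J_i}$. The signal $s_{t,i}$ and the quantities $\phi_t,p_t,\alpha_t,V_t$ in (7) are $\mathcal G_{t,i}$-measurable, while $w_{t,i}$ is independent of $\mathcal G_{t,i}$. Thus (5) applies conditionally on $\mathcal G_{t,i}$. In particular, $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and the entries of $\xi_t$ are uncorrelated with each other and with $d_t$.

**Lemma 3.** There is a constant $C_0\ge1$ such that, for every $\beta\in\mathbb R^n$ supported on $J_i$,

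$$
\nu_i\le C_0\left(\kappa+\Big[(\mathbf 1_i-\beta)^\top\Sigma(\mathbf 1_i-\beta)+\sum_{j\in J_i}\nu_j\beta_j^2\Big]^{1/2}\right). \tag{11}
$$

*Proof.* Sums over time run over $1\le t\le T$. Put $v=\mathbf 1_i-\beta$ and compare the recursion with the fixed vector $\theta=(A^\top v,\beta_{J_i})$. Its prediction error is

$$
m_t:=s_{t,i}-\theta^\top\phi_t=v^\top d_t-\beta^\top\xi_t .
$$

Let $D$ denote the square bracket in (11). Orthogonality and $\nu_j\ge\kappa$ give

$$
\sum\mathbb E\,m_t^2\le TD,\qquad n\|\theta\|^2\le Cn(1+\|\beta\|^2)\le C(T\kappa+TD/\kappa). \tag{12}
$$

Define $e_t=s_{t,i}-p_t$ and

$$
\ell_t=\alpha_t\phi_t^\top V_t^{-1}\phi_t=\frac{\alpha_tq_t^2}{1+\alpha_tq_t^2}.
$$

The choice of $\alpha_t$ ensures $\ell_t\le1/2$ and $\alpha_t\ell_t\le1$. The features have dimension at most $2n$, and $\mathbb E\|\phi_t\|^2\le Cn$ by Assumption 3 and (5). Since $\ell_t\le\ln(\det V_t/\det V_{t-1})$ and $\alpha_t\le1/\kappa$, Jensen's inequality gives

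$$
\mathbb E\sum\ell_t\le\mathbb E\ln\det(V_T/n)\le2n\ln\Big(1+\frac{CT}{n\kappa}\Big)\le CT\kappa . \tag{13}
$$

Let $\Phi_t=(\theta-\theta_{t+1})^\top V_t(\theta-\theta_{t+1})$, so that $\Phi_0=n\|\theta\|^2$. Expanding (7) gives

$$
\Phi_t-\Phi_{t-1}=\alpha_t(e_t-m_t)^2-2\alpha_t(e_t-m_t)(e_t+\xi_{t,i})+\alpha_t\ell_t(e_t+\xi_{t,i})^2 .
$$

All terms are integrable by induction, because $\alpha_t(e_t-m_t)^2\le\alpha_tq_t^2\Phi_{t-1}\le\Phi_{t-1}$. By (5),

$$
\begin{aligned}
\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal G_{t,i}]
&\le\alpha_tm_t^2-\alpha_t(1-\ell_t)e_t^2+c_1\alpha_t\ell_t|e_t|\\
&\le m_t^2/\kappa-\alpha_te_t^2/4+c_1^2\ell_t .
\end{aligned}
$$

The last line uses $c_1\ell_t|e_t|\le e_t^2/4+c_1^2\ell_t^2$ and $\alpha_t\ell_t\le1$. Summing and applying (12) and (13), we obtain

$$
\mathbb E\sum\alpha_te_t^2\le C(T\kappa+TD/\kappa). \tag{14}
$$

If $q_t>1$, then $\ell_t=1/2$. If $\kappa<q_t\le1$, then $1/\alpha_t=q_t\le2\ell_t$. If $q_t\le\kappa$, then $1/\alpha_t=\kappa$. In every case,

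$$
\min(|e_t|,1)\le2\ell_t+\sqrt{\alpha_te_t^2}\,\sqrt{\kappa+2\ell_t}.
$$

The Cauchy–Schwarz inequality with (13) and (14) gives $\mathbb E\sum\min(|e_t|,1)\le CT(\kappa+\sqrt D)$. The variance bound in (5) completes the proof. $\square$

**Step 3: Averaging over the order.**

**Lemma 4.** For a uniformly random order, the node $i$ at any fixed position greater than $n/2$ satisfies $\mathbb E\,\nu_i\le C(\kappa+k_*/n)$.

*Proof.* Expectations here are over the order. Put $\eta=\kappa+k_*/n$, and let $j_*$ attain the minimum in (3). Then

$$
\sum_l\min(1,\lambda_l/\eta)\le j_*+\frac{(k_*-j_*)^2}{n\eta}\le k_* . \tag{15}
$$

Let $b_1,\dots,b_n$ be the columns of $\Sigma^{1/2}$, so that $\|b_j\|\le K$ and $\sum_jb_jb_j^\top=\Sigma$. For $r\ge0$, let batch $r$ consist of the nodes at positions $2^r,\dots,2^{r+1}-1$. Starting from $M_0=I$, define

$$
u_j^{(r)}=C_0\Big(\eta+\sqrt{b_j^\top M_r^{-1}b_j}\Big),\qquad
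M_{r+1}=M_r+\sum_{j\in\text{batch }r}\frac{b_jb_j^\top}{u_j^{(r)}} .
$$

For positive weights $u_j$, ridge regression gives the identity

$$
\min_\beta\Big\{\Big\|b-\sum_j\beta_jb_j\Big\|^2+\sum_ju_j\beta_j^2\Big\}=b^\top\Big(I+\sum_j\frac{b_jb_j^\top}{u_j}\Big)^{-1}b .
$$

Apply Lemma 3 with $\beta$ supported on the batches before $r$. By this identity and induction on $r$, every node $j$ at a position of at least $2^r$ satisfies $\nu_j\le u_j^{(r)}$. Let $U_r$ be the expectation of $u_j^{(r)}$ for such a node. By symmetry, it does not depend on the position.

Suppose $2^{r+1}\le n$. Let $j$ be the node at position $2^{r+1}$, and let $\mathcal B$ be batch $r$ together with $j$. Put

$$
W=\sum_{l\in\mathcal B}\frac{b_lb_l^\top}{u_l^{(r)}},\qquad x=\frac{b_j^\top M_{r+1}^{-1}b_j}{u_j^{(r)}}\le\|b_j\|\le K .
$$

The Sherman–Morrison formula gives $x/(1+x)=b_j^\top(M_r+W)^{-1}b_j/u_j^{(r)}$. Condition on the earlier batches and on the set $\mathcal B$. This fixes $M_r$, $W$, and all the weights, while $j$ is uniform on $\mathcal B$. Since $M_r\succeq I$ and $W\preceq\Sigma/\eta$, (15) yields

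$$
\mathbb E\frac x{1+x}=\frac{\mathbb E\operatorname{tr}[(M_r+W)^{-1}W]}{2^r+1}\le\frac{\mathbb E\operatorname{tr}[(I+W)^{-1}W]}{2^r}\le\frac{k_*}{2^r}.
$$

Hence $\mathbb E\,x\le(1+K)k_*2^{-r}$, and

$$
U_{r+1}=C_0\eta+C_0\,\mathbb E\sqrt{x\,u_j^{(r)}}\le C_0\eta+\frac{U_r}4+C_0^2(1+K)k_*2^{-r}.
$$

The starting value satisfies $U_0\le C_0(\eta+\sqrt{\operatorname{tr}\Sigma/n})\le C_0(\eta+Kk_*)$. Indeed, either $j_*\ge1$ and so $k_*\ge1$, or $j_*=0$ and $\sqrt{\operatorname{tr}\Sigma/n}=k_*/n$. Induction now gives $U_r\le C(\eta+k_*2^{-r})$. A position greater than $n/2$ lies in a batch with $2^r>n/4$, which proves the lemma. $\square$

**Step 4: Final bound.** Now let $\xi_t=\tilde s_t-s_t$ refer to the values kept from the two passes. Each pass has a uniformly random order, so Lemma 4 gives

$$
\frac1T\sum_{t=1}^T\mathbb E\|\xi_t\|^2\le C(n\kappa+k_*).
$$

Since $\lambda_l\le K^2$ for all $l$, we also have

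$$
\operatorname{tr}\Sigma\le K^2j_*+K\Big(n\sum_{l>j_*}\lambda_l\Big)^{1/2}\le K^2k_* .
$$

Substituting $\tilde s_t=Ay_t+d_t+\xi_t$ into (8) gives, when $S$ is invertible,

$$
\hat A-A=(N_1+N_2)S^{-1},\qquad N_1=\frac1T\sum_{t=1}^Td_tz_{t-1}^\top,\qquad N_2=\frac1T\sum_{t=1}^T\xi_tz_{t-1}^\top .
$$

Given the order, both are sums of martingale differences. For $N_1$, the input $d_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[z_{t-1}\mid\mathcal F_{t-1}]=0$. For $N_2$, the instrument $z_{t-1}$ is $\mathcal F_t$-measurable and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Since $\|z_t\|^2\le n$,

$$
\frac1n\mathbb E\|N_1+N_2\|_F^2\le\frac CT(k_*+n\kappa)=C\left(\frac{k_*}T+\frac{n^2\ln(T/n)}{T^2}\right).
$$

Markov's inequality and Lemma 2 complete the proof. $\square$

### D. Proof of Corollary 1

For the lower bound, apply Theorem 1 with $\bar k$ hidden nodes and add $k-\bar k$ disconnected ones. Since $\bar k\ne1$, we have $\lfloor\bar k/2\rfloor\ge\bar k/3$.

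For the upper bound, we check the hypotheses of Theorem 2. Assumption 2 holds because $h_{t+1}$ is a function of $(y_t,h_t,w_t^h)$. Assumption 3 holds for any $K\ge L^2$, and $k_*\le\operatorname{rank}B\le\bar k$.

It remains to bound $\mathbb P(\mathcal E^c)$. Let $\omega$ collect all noise entries. The linear map from $\omega$ to the state trajectory has $\ell^2$ operator norm at most $L$. The Hanson–Wright inequality [19], extended to infinite sequences by truncation, states the following. If a linear map $\Psi$ has rank at most $m$ and norm at most $L^2$, then

$$
\mathbb P\Big(\|\Psi\omega\|^2>\mathbb E\|\Psi\omega\|^2+CL^4(\sqrt{mu}+u)\Big)\le2\exp(-u).
$$

Moreover, $\mathbb E\|\Psi\omega\|^2\le mL^4$. We apply this three times:

- to $(v^\top s_t)_{0\le t<T}$ for each $v$ in a $1/4$-net of the unit sphere, with $m=T$ and $u=4T$;
- to each $y_t$, with $m=n$ and $u=2\ln T$;
- to each $(d_{t,i})_{0\le t<T}$, with $m=T$ and $u=cT$, where $c$ is small enough that the deviation is at most $\gamma T/6$.

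A union bound shows that (2) holds with $K=CL^2$ and margin $\gamma/2$, except with probability $C/T$. Theorem 2 with $\delta=1/8$ now gives the claim for $T\ge Cn$. $\square$

### E. Proof of Theorem 3

Put $b=\beta/2$ and $a=2\beta b/(1+\beta^2)$. Both networks have

$$
h_{t+1,1}=w^h_{t,1},\qquad h_{t+1,2}=h_{t,1}+w^h_{t,2},\qquad y_{t+1,1}=\beta h_{t,1}+w_{t,1}.
$$

Their remaining equations are, respectively,

$$
y_{t+1,2}=b\,h_{t,2}+w_{t,2}\qquad\text{and}\qquad y_{t+1,2}=a\,y_{t,1}-b\,h_{t,2}+w_{t,2}.
$$

Both matrices $F$ are nilpotent, and the entry $A_{21}$ equals $0$ in the first and $a$ in the second. The hidden powers at the two measured nodes are $\beta^2\sigma_w^2$ and $\beta^2\sigma_w^2/2$.

In either network, the pairs $(y_{t,1},y_{t+1,2})$ are i.i.d. over $t$, so it suffices to compare one pair. Let $X=w_{t-1,1}$ and $Y=h_{t-1,1}$, and define the reflection

$$
(X',Y')=\frac{2(X+\beta Y)}{1+\beta^2}\,(1,\beta)-(X,Y).
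$$

It satisfies $X'+\beta Y'=X+\beta Y$. In the two networks the pair equals, respectively,

$$
(X+\beta Y,\ bY+bw^h_{t-1,2}+w_{t,2})\qquad\text{and}\qquad(X'+\beta Y',\ bY'-bw^h_{t-1,2}+w_{t,2}).
$$

The noise is symmetric, so these laws agree whenever $(X',Y')$ has the law of $(X,Y)$. For $\beta=1$ the reflection swaps the coordinates, which proves part 1. Gaussian noise is invariant under every reflection, which proves part 2.

In the first network, $y_{t,1}$ and $y_{t,2}$ are independent. By the law of large numbers, the OLS estimate of $A_{21}=0$ converges almost surely to

$$
\frac{\mathbb E[y_{t+1,2}\,y_{t,1}]}{\mathbb E\,y_{t,1}^2}=\frac{\beta b}{1+\beta^2}\ne0 .
$$

This proves part 3. $\square$
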